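# An exact variance-stabilizing transform of Pearson's correlation statistic

Claude

*Autonomous unpublished manuscript*

**Abstract.** It is shown that, in the bivariate normal model and for each large enough sample size $n$, Pearson's correlation statistic $R$ has a strictly increasing transform whose variance is exactly the same for all values $\rho\in(-1,1)$ of the correlation coefficient. The common value is $\sum_{k\ge n-2}k^{-2}$. Fisher's transform and Hotelling's refinements of it make the variance constant only up to a fixed power of $1/n$. The exact transform is uniformly within $O(1/n)$ of Fisher's, and after rescaling it agrees to the next order with Hotelling's $z^*$.

## 1. Introduction

Let $R$ be Pearson's correlation statistic for a sample of size $n$ from a bivariate normal (BVN) distribution with correlation coefficient $\rho$, and put $\nu:=n-1$. Fisher [5] introduced the transform $R_F:=\tanh^{-1}R$, for which
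$$\operatorname{Var}_\rho R_F=\frac1\nu+\frac{4-\rho^2}{2\nu^2}+O(\nu^{-3}).$$
Hotelling [8] reduced the dependence on $\rho$ further. His transforms
$$z^*=R_F-\frac{3R_F+R}{4\nu},\qquad z^{**}=z^*-\frac{23R_F+33R-5R^3}{96\nu^2}$$
have variances $1/\nu+O(\nu^{-3})$ and $1/\nu+O(\nu^{-4})$. Pinelis [11], starting from Kendall's comments on Hotelling's paper, obtained transforms of $R$ that remove the leading error of the normal approximation at a given significance level for all $\rho$. See also [1, 13] for recent work on Fisher's transform, and [3] for the general theory of variance stabilization.

These statements are all asymptotic. One may ask whether, for a fixed $n$, the dependence of the variance on $\rho$ can be removed altogether. We shall see (Theorem 7.1) that it can: for each large enough $n$ there is an odd, strictly increasing function $\psi_n$ such that
$$\operatorname{Var}_\rho\psi_n(R)=\sum_{k=n-2}^\infty\frac1{k^2}\qquad\text{for all }\rho\in(-1,1).\tag{1.1}$$

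As far as we know, this question has not been settled before for any $n$. The closest exact results concern means: $\arcsin R$ is unbiased for $\arcsin\rho$ (Harley [6]), and a certain function of $R$ is unbiased for $\rho$ (Olkin and Pratt [10]). Those problems are linear. Equation (1.1) is a nonlinear integral equation of the first kind. No location structure is available to solve it, since $R_F-\tanh^{-1}\rho$ is not a pivot (see e.g. [12, Appendix C.2]).

The expectation operator damps high frequencies exponentially, at a rate approaching $\pi/2$. This is exactly the half-width of the strip in which $\tanh$ is analytic. The problem is therefore borderline, and it is decided near the poles $\pm i\pi/2$, where the equation is not a small perturbation of a linear one, however large $n$ is.

The paper is arranged in the following way. Section 2 gives two formulas for the variance of a transform of $R$. In Section 3 the limit equation at the poles is solved by a formal series, whose coefficients are shown to obey a positivity bound. Section 4 contains estimates in the strip. In Section 5 the positivity is used to remove a logarithmic divergence at the poles. Section 6 bounds the remaining error, and Section 7 completes the proof. Section 8 is a summary.

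Throughout, $\nu$ is large enough, $a\lesssim b$ means $a\le Cb$ with an absolute constant $C$, and $a\asymp b$ means $a\lesssim b\lesssim a$.

## 2. The variance of a transform of Pearson's statistic

We use $\zeta=\tanh^{-1}\rho$ as the argument of all functions, and write
$$r:=\tanh\zeta,\quad\theta:=\sinh\zeta,\quad\eta:=\arctan\theta,\quad\Delta:=\partial^2+r\partial,\quad A:=\partial+r/2.$$
Then $\Delta(\zeta)=r$ and $\Delta\eta=0$, and the commutator of $\Delta$ with multiplication by $\zeta$ is $2A$.

Let $H:=L^2(\mathbb R,\cosh\zeta\,d\zeta)=L^2(\mathbb R,d\theta)$, with norm $\|\cdot\|$. Multiplication by $\cosh^{1/2}\zeta$ turns $A$ into $\partial$ and $-\Delta$ into $-\partial^2+(1+\operatorname{sech}^2\zeta)/4$. So $\Lambda:=(-\Delta-1/4)^{1/2}$ is well defined.

Let $Kg(\zeta):=\mathsf E_\rho\,g(R_F)$. The sample covariance matrix, scaled to have determinant 1, is a point of the hyperbolic plane (cf. [7]). Its density is proportional to $\cosh^{-\nu}$ of the distance to the scaled population matrix, and $R_F$ is its signed distance from the geodesic of diagonal matrices. On functions of that signed distance, the Laplacian is $\Delta$.

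Thus $K$ is a radial convolution, and $K=k(\Lambda)$, where $k$ is the spherical transform of the density. The power $-\frac12+i\lambda$ of the upper left matrix entry is an eigenfunction of the Laplacian. When the population matrix is the identity, this entry is a ratio $\chi_\nu/\chi_{\nu-1}$ of independent chi variables. Hence, with $a_m:=(\nu+2m)(\nu+2m-1)$,
$$k(\lambda)=\frac{|\Gamma(\frac\nu2-\frac14+\frac{i\lambda}2)|^2}{\Gamma(\frac\nu2)\Gamma(\frac{\nu-1}2)},\qquad K=\prod_{m\ge0}(1-\Delta/a_m)^{-1}.$$
Each factor is a Markov operator, and the factorization also holds on functions of polynomial growth.

Partial products will be denoted by $K_{<m}$, $K_{\le m}$, $K_{\ge m}$, with multipliers $k_{<m}$ and so on. Let $P:=K^{-1}$ and $P_{<m}:=K_{<m}^{-1}$. With $g_m:=K_{\ge m}g$, telescoping gives
$$K-1=\sum_m\frac{K_{\le m}\Delta}{a_m},\qquad K\zeta-\zeta K=\sum_m\frac{2K_{\le m}AK_{\ge m}}{a_m},\tag{2.1}$$
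$$K(g^2)-(Kg)^2=\sum_mK_{\le m}\Big[\frac{2(g_m')^2}{a_m}+\frac{(\Delta g_m)^2}{a_m^2}\Big].$$

We shall take $g=\zeta+Pf$, where $f=\alpha\eta+f^\circ$ is real and odd, $\alpha$ is a constant, and $f^\circ\in H$. A function of $\Delta$ acts on $\eta$ through its value at $\Delta=0$. Put
$$\beta_m:=K_{\ge m}(\zeta)-\zeta=\frac{1-k_{\ge m}(\Lambda)}{\Lambda^2+1/4}\,r,\qquad\mu_m:=\beta_m+P_{<m}f,\qquad\beta:=\beta_0,\quad\mu:=\mu_0.$$
The variance $V(\zeta):=\operatorname{Var}_\rho g(R_F)$ then has two expressions:
$$V=\sum_mK_{\le m}\Big[\frac{2(1+\mu_m')^2}{a_m}+\frac{(r+\Delta\mu_m)^2}{a_m^2}\Big],\tag{2.2}$$
$$V=\text{const}+4\sum_m\frac{K_{\le m}A\mu_m}{a_m}+K\big((Pf)^2\big)-\mu^2.\tag{2.3}$$
To get (2.3), expand $K(g^2)-(\zeta+\mu)^2$ and use (2.1). The part not involving $f$ is handled by
$$K(\zeta^2)-\zeta^2-2\zeta\beta=\sum_m\frac2{a_m}\big(1+(K_{\le m}\zeta-\zeta K_{\le m})r\big)=\text{const}+4\sum_m\frac{K_{\le m}A\beta_m}{a_m}.$$

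Even functions below will be of the form constant plus an element of $H$. *Their norms and spectral projections always refer to the part in $H$.* By (2.2), the constant part of $V$ is
$$\sum_m\Big(\frac2{a_m}+\frac1{a_m^2}\Big)=\sum_{k\ge\nu-1}\frac1{k^2}.\tag{2.4}$$
So we need to make the part of $V$ in $H$ vanish.

## 3. A formal solution at the poles

Under the substitution $\zeta=i(\pi/2-p/\sqrt\nu)$, the operator $-\Delta/(2\nu)$ formally tends to $X:=\frac12(\partial_p^2+p^{-1}\partial_p)$, and $K$ tends to $e^{-X}$. This suggests considering the formal series
$$\Psi:=p+\frac12\sum_{j\ge0}D_j\frac{X^j}{j!}p^{-1},\qquad M:=e^{-X}\Psi=p-\frac12e^{-X}\sum_{j\ge0}d_j\frac{X^j}{j!}p^{-1},$$
where $D_j+d_j=1/(j+1)$, and the equation
$$e^X(M^2)-\Psi^2=1.\tag{3.1}$$

**Lemma 3.1.** *Equation (3.1) has a solution with $d_0=1/2$ and $0\le d_j\le\frac8{7(j+2)}$ for all $j$.*

*Proof.* Let $c_j:=(1/2)_j/j!$. Then
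$$X^jp^{-1}/j!=2^jj!\,c_j^2\,p^{-1-2j},\qquad X^Np^{-2}/N!=2^NN!\,p^{-2-2N}.$$
Let $\xi_1,\xi_2$ be independent Beta$(\frac12,\frac12)$ variables, $U_1:=\xi_1\xi_2$, and $U_2:=(1-\xi_1)(1-\xi_2)$. Comparing coefficients, we get
$$(e^{aX}p^{-1})(e^{bX}p^{-1})=\mathsf E\,e^{(aU_1+bU_2)X}p^{-2},\qquad p\,e^{aX}p^{-1}=1+\sum_NT_Na^{N+1}\frac{X^N}{N!}p^{-2},$$
where $T_N:=2(N+1)c_{N+1}^2\uparrow2/\pi$. Let
$$\varrho(t):=\frac{\sqrt t}{2\pi}\,{}_2F_1(\tfrac12,\tfrac32;2;1-t)=\frac1{2\pi}\,{}_2F_1(\tfrac12,\tfrac12;2;1-1/t).$$
By Euler's integral, $\varrho$ increases on $(0,1]$ from $0$ to $1/(2\pi)$. Also,
$$\int_0^1t^N(1-t)\varrho(t)\,dt=\frac{\Gamma(N+3/2)^2}{2\pi\,\Gamma(N+2)\Gamma(N+3)}=T_{N+1}-T_N,$$
so that $T_N=2/\pi-\int_0^1t^N\varrho(t)\,dt$.

Fix $N$. The numbers $e_i:=\binom Ni\int_0^1t^i(1-t)^{N-i}\varrho(t)\,dt$ increase in $i$ and are at most $1/(2\pi(N+1))$. Let $Q(j,k)$ be the probability of the counts $(j,k,N-j-k)$ in $N$ multinomial trials with random cell probabilities $(U_1,U_2,1-U_1-U_2)$. In particular, $Q(j,N-j)=c_j^2c_{N-j}^2/\binom Nj$.

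Write $M=p-\frac12e^{-(1-u)X}p^{-1}$, with $u^j$ to be replaced by $d_j$. The terms in $p^2$ and $p^0$ in (3.1) agree. The coefficient of $X^Np^{-2}/N!$ is
$$T_N(d_N-d_{N+1})-\sum_{i<N}e_i(d_i-d_{i+1})+\frac14\sum_{j+k\le N}Q(j,k)d_jd_k$$
in $e^X(M^2)$, and $T_ND_{N+1}+\frac14\sum_{j+k=N}Q(j,k)D_jD_k$ in $\Psi^2$. Thus $d_{N+1}$ cancels, and with $e_{-1}:=0$ equation (3.1) becomes
$$T_Nd_N=\frac{T_N}{N+2}+\sum_{i<N}(e_i-e_{i-1})(d_i-d_N)+\frac14\sum_{j+k=N}Q(j,k)D_jD_k-\frac14\sum_{j+k\le N}Q(j,k)d_jd_k.\tag{3.2}$$
This gives $d_0=\frac12$, $d_1=\frac7{24}$, and $d_2=\frac5{24}$.

Let $\bar d_j:=1/(j+2)$ for $j\le2$ and $\bar d_j:=\frac8{7(j+2)}$ for $j\ge3$. Take $N\ge3$, and suppose that $0\le d_j\le\bar d_j$ for $j<N$. The right side of (3.2) is a decreasing affine function of $d_N$. So it suffices to compare the two sides at $d_N=\bar d_N$ and at $d_N=0$. We shall use $T_N\ge T_3>0.598$ and, since $|D_j|\le1/(j+1)$,
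$$\frac14\sum_{0<j<N}Q(j,N-j)|D_jD_{N-j}|\le\frac{c_1^2c_2^2}{8N}=\frac9{2048N}.$$

At $d_N=\bar d_N$ we have $D_0D_N\le d_0d_N$. So the right side of (3.2) is at most
$$\frac{T_N}{N+2}+\frac N{4\pi(N+1)(N+2)}+\frac9{2048N}\le\frac{T_N+0.084}{N+2}<T_N\bar d_N.$$

At $d_N=0$ we need to bound the last sum in (3.2). The sequence $\bar d_j$ decreases and satisfies $3\bar d_j+j\bar d_{j-1}\le3/2$. For $Y\sim\mathrm{Bin}(i,x)$ we have $ix\,\mathsf E\bar d_Y\le\mathsf EY\bar d_{Y-1}$, and hence $\mathsf E\bar d_Y\le\frac1{2(1+ix/3)}$.

The law $Q$ can be generated by choosing $i$ with probability $c_ic_{N-i}$ and then, given $\xi_1$, taking independent $j\sim\mathrm{Bin}(i,\xi_1)$ and $k\sim\mathrm{Bin}(N-i,1-\xi_1)$. For $a^2=1+i/3$ and $b^2=1+(N-i)/3$, partial fractions give
$$\mathsf E\frac1{(1+i\xi_1/3)(1+(N-i)(1-\xi_1)/3)}=\frac{a+b}{ab(ab+1)}\le\frac1{a^2b}+\frac1{ab^2}.$$
Since $c_k\le(3k+1)^{-1/2}\le(1+k/3)^{1/2}/(k+1)$, it follows that
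$$\frac14\sum_{j+k\le N}Q(j,k)\bar d_j\bar d_k\le\frac{3S_N}{8(N+4)},\qquad S_N:=\sum_{i\le N}c_i\Big(\frac1{3+i}+\frac1{N+1-i}\Big).$$
Let $H_N:=\sum_{i<N}2/(2i+1)$. Then $\sum_{i\le N}c_i/(N+1-i)=c_{N+1}H_{N+1}$, so that
$$S_N-S_{N-1}=c_N\Big(\frac1{N+3}-\frac{H_N-2}{2N+2}\Big).$$
This is positive exactly for $N\le4$. Thus $S_N\le S_4<1.51$. At $d_N=0$, the right side of (3.2) is therefore at least $(0.598-0.008-0.57)/(N+2)>0$. ∎

For this solution and $0\le\tau\le1$, put
$$h(x):=e^{-x}\sum_jD_j\frac{x^j}{j!},\qquad g_\tau(x):=\frac{1-e^{-(1-\tau)x}}x-e^{\tau x}h(x).$$
By Lemma 3.1, for $x\ge0$,
$$|h(x)|\lesssim\frac1{1+x},\qquad g_0(x)=e^{-x}\sum_jd_j\frac{x^j}{j!}\ge\frac{e^{-x}}2.\tag{3.3}$$
Let $M_\tau:=e^{\tau X}M=p-\frac12g_\tau(X)p^{-1}$. The $\tau$-derivative of $e^{-\tau X}(M_\tau^2)$ is $-e^{-\tau X}(\partial_pM_\tau)^2$. So (3.1) yields the formal identity
$$\int_0^1e^{-\tau X}\big[(\partial_pM_\tau)^2-1\big]\,d\tau=0.\tag{3.4}$$
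Our approximate solution will be
$$f_0:=-\frac1{2\nu}\,h\Big(\frac{-\Delta}{2\nu}\Big)r.$$

## 4. Estimates in the complex strip

### 4.1. Spectral norms and analytic continuation

The map $\zeta\mapsto\theta$ takes the strip $|\operatorname{Im}\zeta|<\pi/2$ onto the plane slit along $\pm[i,i\infty)$. Let $H_+$ and $H_-$ be the Hardy subspaces of $H$ for the upper and lower $\theta$-half-planes. They are interchanged by the reflection $f^*(\zeta):=f(-\zeta)$. Put
$$q:=|\cosh\zeta|,\qquad\Gamma_\varepsilon:=\{|\operatorname{Im}\zeta|=\pi/2-\varepsilon\},\qquad\|f\|_\varepsilon:=\|e^{(\pi/2-\varepsilon)\Lambda}f\|.$$
On $\Gamma_\varepsilon$ we have $q^2=\sinh^2(\operatorname{Re}\zeta)+\sin^2\varepsilon$. Part (i) of the next lemma is in the spirit of the Gutzmer formula of [4].

**Lemma 4.1.** *The spaces $H_\pm$ are invariant under functions of $\Lambda$. Let $\Theta:=\pm\Lambda$ on $H_\pm$, $J:=i\operatorname{sign}\Theta$, and $B:=A-i\Theta$. Let $0<\varepsilon\le\pi/2$.*

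(i) *One has $\|f\|_\varepsilon^2\asymp\int_{\Gamma_\varepsilon}|f|^2q\,|d\zeta|$. For $f\in H_-$, the upper line alone suffices.*

(ii) *If $\log\omega$ is Lipschitz with constant $\pi/2-\varepsilon$, and $\phi$ is bounded and analytic between the lines $\Gamma_\varepsilon$, then*
$$\|\omega(\Lambda)Bf\|\lesssim\varepsilon^{-1}\|\omega(\Lambda)f\|,\qquad\|\omega(\Lambda)(\phi f)\|\lesssim\sup_{\Gamma_\varepsilon}|\phi|\;\|\omega(\Lambda)f\|.$$

*Proof.* For $\sigma\in L^2(1,\infty)$, let $S\sigma(y):=\pi^{-1}\int_1^\infty\sigma(u)(u+y)^{-1}du$. The Legendre functions $\varphi_\lambda:=\mathsf P_{-1/2+i\lambda}$ diagonalize $\Delta_0:=\partial_u(u^2-1)\partial_u$, with Plancherel measure $\lambda\tanh\pi\lambda\,d\lambda$. Mehler's formula states that $S\varphi_\lambda=\varphi_\lambda/\cosh\pi\lambda$; see [9, §14.20].

The operators $\Delta$ and $\Delta_0$ agree on the kernel $1/(u+i\theta)$. So the map $\sigma\mapsto f:=S\sigma(i\theta)$ intertwines them. Its range is dense in $H_-$, and $\|f\|^2=2\langle S\sigma,\sigma\rangle$. Hence $\|e^{\pi\Lambda/2}f\|\asymp\|\sigma\|$ and $\|e^{-\pi\Lambda/2}f\|\asymp\|S\sigma\|$.

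With $D:=-iA$, the integral of $|f|^2q$ over the line $\operatorname{Im}\zeta=y$ is $\|e^{-yD}f\|^2$. For $y=\pi/2$ this is $\lesssim\|\sigma\|^2$, by the $L^2$ boundedness of the Cauchy integral. For $y=-\pi/2$ it equals $2\|S\sigma\|^2$. By reflection, $U(y):=e^{yD}e^{-y\Theta}$ is bounded on all of $H$ for $y=\pm\pi/2$. By the three lines theorem, it is uniformly bounded for $|\operatorname{Re}y|\le\pi/2$. Taking adjoints gives $\|e^{yD}f\|\asymp\|e^{y\Theta}f\|$, which proves (i).

Cauchy's estimate bounds $U'(y)=e^{yD}(D-\Theta)e^{-y\Theta}$ by $C/\varepsilon$ at $y=\pm(\pi/2-\varepsilon)$. So both bounds in (ii) hold for the two weights $e^{\pm(\pi/2-\varepsilon)\Theta}$. Now apply Peetre's theorem [2, Theorem 5.4.4]: an operator bounded on $L^2$ for weights $\omega_0$ and $\omega_1$ is bounded, up to an absolute factor, for any weight $\omega_0F(\omega_1/\omega_0)$ such that $F(t)$ and $t/F(t)$ are nondecreasing. ∎

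### 4.2. Dyadic norms and products

For $j\ge0$, let $\Pi_j$ be the spectral projection onto $2^j\le1+\lambda<2^{j+1}$. We count $\eta$ as belonging to the block $j=0$. Put $s_j:=2^j/\sqrt\nu$ and
$$t_j(f):=2^j\|\Pi_jf^\circ\|_0+|\alpha|1_{j=0},\qquad[f]:=\sum_jt_j(f),\qquad\|f\|_*:=\sqrt\nu\sum_j\max(1,s_j^{-1/4})\,t_j(f).$$
For $f\in H$,
$$t_l(f)\lesssim2^l\|f\|_{2^{-l}},\qquad t_l(f)\lesssim2^{-l}\|\Delta f\|_{2^{-l}},\qquad\|\Pi_jf\|_\varepsilon\lesssim2^{-j}e^{-2^j\varepsilon}t_j(f).\tag{4.1}$$

**Lemma 4.2.** *Let $f\in H$ have spectrum in $[0,2a]$, where $a\ge1$, and let $t:=a\|f\|_\varepsilon$. Alternatively, let $f=t\eta$ and $a=1$. Then on $\Gamma_\varepsilon$*
$$|f|\lesssim t\log\Big(2+\frac1{aq}\Big),\qquad|f'|\lesssim t\Big(a+\frac1q\Big),\qquad\int_{q\ge1/a}|f'|^2q\lesssim t^2.$$
*Moreover, $\|f'\|_\varepsilon+\|Af\|_\varepsilon\lesssim t\log^{3/2}(2+1/(a\varepsilon))$.*

*Proof.* For $\eta$ this is immediate from $\eta'=\operatorname{sech}\zeta$. Otherwise, $\|\Delta f\|_\varepsilon\lesssim at$. Where $q\ge1/a$, we have $|r|\lesssim a$, and $q$ varies by a bounded factor on intervals $I$ of length $1/a$. The equation $f''+rf'=\Delta f$ gives
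$$\sup_I(|f|+|f'|/a)^2\lesssim a\int_I(|f|^2+a^{-4}|\Delta f|^2).$$
With Lemma 4.1(i), this yields the first three bounds there.

Where $q<1/a$, integrate $(\cosh\zeta\,f')'=\cosh\zeta\,\Delta f$ along the line to get $q|f'|\lesssim t$. Then integrate once more, using $q\asymp|\operatorname{Re}\zeta|+\varepsilon$. The last assertion follows from these bounds. ∎

Apply this lemma and (4.1) to $\Delta(fg)=f\Delta g+g\Delta f+2f'g'$, for blocks $i\le j$ of the two factors and $\varepsilon=2^{-l}$. The first two terms, and the part of $f'g'$ where $q\ge2^{-j}$, contribute to $t_l$ at most
$$Ct_it_j\,(1+(l-i)_+)\,2^{j-l}e^{-2^{j-l}}.$$
The remaining part contributes at most $Ct_it_j2^{-l}(\int q^{-3})^{1/2}\lesssim t_it_j$. Thus
$$t_l(fg)\lesssim(1+l)[f][g],\qquad t_l(fg)\lesssim\nu^{-1}\log(2s_l)\|f\|_*\|g\|_*\quad\text{if }s_l\ge1.\tag{4.2}$$

### 4.3. The multiplier of $K$

Let
$$G(\lambda):=-(\log k)'(\lambda)=\sum_m\frac{2\lambda}{a_m+\lambda^2+1/4},$$
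and let $G_{<m}$ be the partial sums. Comparison with an integral and the asymptotics of the trigamma function give
$$\arctan\frac\lambda{\nu-1/2}\le G(\lambda)\le\arctan\frac\lambda{\nu-5/2},\qquad G'(\lambda)=\frac{(1+O(1/\nu))\,\nu}{\nu^2+\lambda^2}.\tag{4.3}$$
So $W(\lambda):=e^{\pi\lambda/2}k(\lambda)$ is increasing. For fixed $N$ and large $\nu$, the ratio $\lambda^N/W(\lambda)$ is bounded uniformly in $\nu$ and decreases for $\lambda\ge\sqrt\nu$. In particular,
$$\|(1+\Lambda)^NP_{<m}f^\circ\|\le C_N[f],\qquad0\le m\le\infty.\tag{4.4}$$

Since $\Delta r=-r\operatorname{sech}^2\zeta$, we have $\|\Delta r\|_\varepsilon\lesssim\varepsilon^{-2}$, and so $t_j(r)\lesssim2^j$. With (3.3), this gives
$$t_j(\beta_m)+t_j(f_0)\lesssim\nu^{-1/2}\frac{s_j}{1+s_j^2},\qquad\|\beta_m\|_*+\|f_0\|_*\lesssim1.\tag{4.5}$$

## 5. The correction at the poles

The bound (4.2) is not summable in $l$: a function such as $\beta+f_0$ grows like a logarithm at $\pm i\pi/2$, and its square grows faster. We compensate for this by taking a square root. The sign information in (3.3) ensures that no branch point appears.

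**Lemma 5.1.** *There is an absolute constant $\delta\in(0,1]$ with the following property. To each real odd $v$ with $\|v\|_*\le\delta$ there corresponds a real odd $\kappa\in H$ such that $t_j(\kappa)\lesssim2^j\nu^{-4}$, $\|\kappa\|_*\lesssim1$, and, for $\mu=\beta+f_0+v+\kappa$,*
$$\pi J\kappa-\mu^2=E_1+E_2.$$
*Here $[E_2]\lesssim\nu^{-1}$, $t_l(E_1)\lesssim\nu^{-1}\log(2s_l)$ for $s_l\ge1$, and $t_l(E_1)=0$ for $2^l>\nu^4$.*

*Proof.* Let $\gamma:=\tanh(\zeta/2)$. Since $\|\Delta\gamma\|_\varepsilon\lesssim\log^{1/2}(2/\varepsilon)$, we have $[\eta-\pi\gamma/2]<\infty$. So we can write
$$\beta+f_0+v=\alpha_1\gamma+i(w_1-w_1^*),\qquad w_1\in H_-,\quad\|w_1\|_*\lesssim1,\quad|\alpha_1|\lesssim\nu^{-5/8}.$$
Let $\Pi^\dagger:=\sum_{2^l\le\nu^4}\Pi_l$ and $\Phi:=\pi w_1+\Pi^\dagger(w_1^2)\in H_-$. By (4.2), $[\Phi-\pi w_1]\lesssim\nu^{-1}\log^2\nu$.

*Step 1: a lower bound.* We have $r^\circ=i(w_r-w_r^*)$, where $w_r=S\sigma(i\theta)$ and $\sigma(u)=u/\sqrt{u^2-1}-1$. Integrate by parts, and use the Mellin transform of $\varphi_\lambda(u)={}_2F_1(\frac14+\frac{i\lambda}2,\frac14-\frac{i\lambda}2;1;1-u^2)$. This gives
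$$\hat\sigma(\lambda):=\int_1^\infty\sigma\varphi_\lambda\,du=\frac{-1}{\lambda^2+\frac14}\int_1^\infty\frac{\varphi_\lambda'(u)\,du}{\sqrt{u^2-1}}=\frac{2|\Gamma(\frac34+\frac{i\lambda}2)|^2}{(\lambda^2+\frac14)|\Gamma(\frac14+\frac{i\lambda}2)|^2}\sim\frac1\lambda\quad(\lambda\to\infty).$$
Next, $\beta+f_0=b(\Lambda)r$ for a multiplier $b$. With $x=(\lambda^2+\frac14)/(2\nu)$, we have $2\nu|b|\lesssim1/(1+x)$, and $2\nu b\to g_0(x)$ locally uniformly in $x$. Thus
$$w_0:=b(\Lambda)w_r=\int_0^\infty S\varphi_\lambda(i\theta)\,b(\lambda)\hat\sigma(\lambda)\,\lambda\tanh\pi\lambda\,d\lambda.$$
By (3.3), the total mass $\int b\hat\sigma\lambda\tanh\pi\lambda\,d\lambda$ is at least $\nu^{-1/2}/4$.

We have $\varphi_\lambda(1)=1$, $|\varphi_\lambda|\le\varphi_0\lesssim u^{-1/3}$, and $|\varphi_\lambda'|\le\lambda^2+\frac14$. Hence
$$S\varphi_\lambda(y)=\pi^{-1}\log(1/|1+y|)+O(\log(2+\lambda))\qquad\text{for }|1+y|\le1.$$
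Let $\ell:=\log_+(1/q)$. In the upper half of the strip, $q\le1$ implies $|1+i\theta|\le1$ and $|1+i\theta|\asymp q^2$. Also, by Lemma 4.2, $|g|\lesssim[g](1+\ell)$ for any $g$. Therefore, in that half of the strip,
$$\operatorname{Re}w_0\ge(2\pi)^{-1}\nu^{-1/2}\ell-C\nu^{-1/2}\log\nu.$$
Since $[w_1-w_0]\lesssim(\delta+o(1))\nu^{-1/2}$, we can fix $\delta$ and an absolute $c>0$ so that there
$$\operatorname{Re}w_1\ge-o(1),\qquad\operatorname{Re}Z\ge1+c\nu^{-1/2}\ell,\qquad\text{where }Z:=\pi^2/4+\Phi.\tag{5.1}$$
In the lower $\theta$-half-plane, $w_1$ and $\Phi$ are $O(\nu^{-1/2})$, because they are so on the real line.

*Step 2: the square root.* Define
$$w:=\sqrt Z-\pi/2,\qquad\kappa:=i\big((w-w_1)-(w-w_1)^*\big).$$
Then $|w|\le|\Phi|$, $w\in H_-$, and $\kappa$ is real and odd. From $\pi w+w^2=\Phi$ we get
$$w-w_1=-\frac{(1-\Pi^\dagger)(w_1^2)}{\pi+w+w_1}.$$
The denominator has real part greater than 1. So (4.2) and Lemma 4.1(i) give $\|w-w_1\|_\varepsilon\lesssim\nu^{-4}$ for all $\varepsilon$, whence $t_j(\kappa)\lesssim2^j\nu^{-4}$.

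To bound $[w]$, apply (4.1) on the upper lines to
$$\Delta w=\tfrac12Z^{-1/2}\Delta\Phi-\tfrac14Z^{-3/2}(\Phi')^2.$$
The first term contributes at most $C[\Phi]$. In the second, take blocks $i\le j$ of $\Phi$, as in the proof of (4.2). The part where $q\ge2^{-j}$ contributes at most $Ct_it_j\sum_l2^{j-l}e^{-2^{j-l}}\lesssim t_it_j$. Split the other part at $q=2^{-l/2}$ and use (5.1). It contributes at most
$$Ct_it_j\sum_l\big((1+c\nu^{-1/2}l)^{-3/2}+2^{-l/2}\big)\lesssim\sqrt\nu\,t_it_j.$$
Thus $[w]\lesssim[\Phi]+\sqrt\nu\,[\Phi]^2\lesssim\nu^{-1/2}$. With the bound on $t_j(\kappa)$, this gives $\|\kappa\|_*\lesssim1$.

*Step 3: the remainder.* We have $\mu=\alpha_1\gamma+i(w-w^*)$ and $J\kappa=(w-w_1)+(w-w_1)^*$. So the stated identity holds with
$$E_1:=\Pi^\dagger(w_1^2+w_1^{*2}),\qquad E_2:=-2ww^*-2i\alpha_1\gamma(w-w^*)-\alpha_1^2\gamma^2.$$
The claims about $E_1$ follow from (4.2).

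Since $E_2$ is even, we need only estimate $\Delta E_2$ on the upper lines. The functions $\chi=w^*$ and $\chi=\alpha_1\gamma$ are analytic and $O(\nu^{-1/2})$ for $0<\operatorname{Im}\zeta<5/2$. So $\chi,\chi',\chi''$ are $O(\nu^{-1/2})$ on those lines. For $g=w$ or $g=w^*$, write
$$\Delta(\chi g)=\chi\Delta g+2\chi'g'+(\chi''+r\chi')g.$$
By (4.1) and Lemma 4.2, the resulting contribution to $[E_2]$ is at most $C\nu^{-1/2}[w]$. Finally, $[\gamma^2]<\infty$. ∎

## 6. The error at high and at low frequencies

From now on, $\|v\|_*\le\delta$ and $f:=f_0+v+\kappa$, so that $\|f\|_*\lesssim1$. Fix $s\ge16$. Let $j_*$ be the least $j$ with $s_j\ge s$, and let $\lambda_*:=2^{j_*}-1$. Write $g^\flat:=\sum_{j<j_*}\Pi_jg$ and $g^\sharp:=g-g^\flat$. The letter $G$ will also stand for $G(\Lambda)$.

### 6.1. High frequencies

**Lemma 6.1.** $\|(2GJ)^{-1}V^\sharp-v^\sharp\|_*\lesssim s^{-1/2}+\nu^{-1/4}$.

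*Proof.* Let $G_l:=\min(1,2^l/\nu)$. For $l\ge j_*$ we have $G\asymp G_l$ on the block $l$, and $s_l\le2^lG_l\le s_l^2$. Call $E$ *admissible* if
$$\sqrt\nu\sum_{l\ge j_*}t_l(E)/G_l\lesssim s^{-1/2}+\nu^{-1/4}.$$
Each of the following conditions suffices for this:

(a) $t_l(E)\lesssim\nu^{-1/2}2^{-l}\log^2(2s_l)$ for $l\ge j_*$;

(b) $[E]\lesssim\nu^{-1}$.

Substitute $A=i\Theta+B$ in (2.3), with $B\eta:=A\eta$. Since $4\sum_ma_m^{-1}K_{\le m}\,i\Theta\,P_{<m}=2GJ$, the function $V^\sharp-2GJv^\sharp$ is the $\sharp$-part of
$$2GJf_0+(2G-\pi)J\kappa+(\pi J\kappa-\mu^2)+4\sum_m\frac{K_{\le m}A\beta_m}{a_m}+4\sum_m\frac{K_{\le m}BP_{<m}f}{a_m}+K\big((Pf)^2\big).$$
The first three terms are admissible by (4.5), Lemma 5.1, and the bound $\pi-2G(\lambda)\lesssim\nu/\lambda$.

For the next two terms we use the telescoping identity
$$\sum_m\frac{k_{\le m}(\lambda)}{a_m\,k_{<m}(a)}=\frac{1-k(\lambda)/k(a)}{\lambda^2-a^2}.\tag{6.1}$$
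In particular, $\sum_mk_{\le m}(\lambda)/a_m\le\lambda^{-2}$. By Lemma 4.2 and (4.5), $\|A\beta_m\|_{2^{-l}}\lesssim\nu^{-1/2}\log^{3/2}(2s_l)$. So the fourth term satisfies (a).

*The fifth term.* First take a block $j\le l-2$ of $f$. On it, $\Pi_lB=\Pi_lA$. Lemma 4.2 and (6.1), with $a=2^{j+1}-1$ and $\lambda=2^l-1$, bound its contribution to $t_l$ by $C2^{-l}(l-j)^{3/2}t_j(f)$.

For the blocks $j\ge l-1$, use Lemma 4.1(ii) with the weight equal to $e^{\pi\lambda/2}k_{<m}(\lambda)e^{-\lambda/2^l}$ on $[2^{l-2},2^{l+1}]$ and constant on either side. One may take $\varepsilon\asymp G_{<m}(2^l)+2^{-l}$. These blocks therefore contribute at most
$$C[f]\sum_m\frac1{(a_m+4^l)(G_{<m}(2^l)+2^{-l})}\lesssim[f]\,2^{-l}\log(2+2^lG_l).$$
Here we used that the increments of $G_{<m}(2^l)$ are comparable to $2^l/(a_m+4^l)$ and are at most $2^{1-l}$. So the fifth term satisfies (a).

*The last term.* Let $\lambda_0$ be the least number of the form $2^j-1$ exceeding $4\sqrt\nu$. Write $f=f_-+\sum_af_a$. Here $f_-$ has spectrum below $\lambda_0$ and includes $\alpha\eta$, and $f_a$ has spectrum in $[a,a+\sqrt\nu)$, for $a=\lambda_0,\lambda_0+\sqrt\nu,\dots$.

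We have $\|Pf_-\|_*\lesssim1$ and $k(\lambda)\lesssim\nu/\lambda^2$. So $K((Pf_-)^2)$ satisfies (a), by (4.2). The rest of $(Pf)^2$ is
$$2Pf_-\cdot P(f-f_-)+\sum_aPf_a\cdot P\Big(f_a+2\sum_{a'>a}f_{a'}\Big).$$
Each summand has the form $\phi\,Pg$, where $g$ has spectrum in $[a,\infty)$ and $[g]\le2[f]$; in the first one, $a=\lambda_0$.

Apply Lemma 4.1(ii) with the weights $W(\lambda\vee a)(\lambda\vee a)^N$, for $N=0$ and $N=2$, and with $\varepsilon_a:=G(a)-2/a\asymp G(a)$. This gives
$$t_l\big(K(\phi\,P\Pi_jg)\big)\lesssim2^{-|l-j|}\,t_j(g)\sup_{\Gamma_{\varepsilon_a}}|\phi|.$$
By Lemma 4.2, the supremum is at most $C\nu^{-1/2}$ for $\phi=Pf_-$. For $\phi=Pf_a$, by the same lemma and (4.3), it is at most
$$C[f]\sup_{a\le\lambda\le a+\sqrt\nu}\frac{e^{-\varepsilon_a\lambda}}{k(\lambda)}\lesssim[f]\exp\Big(-\int_0^a\lambda G'(\lambda)\,d\lambda\Big)\lesssim[f]\,\frac\nu{a^2}.$$
Since $\sum_a\nu/a^2\lesssim1$, these terms together satisfy (b). ∎

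### 6.2. Low frequencies

Fix also $L\ge1$. For even $F$ and odd $u=\alpha\eta+u^\circ$, put
$$\|F\|_{\rm lo}:=\nu^{3/4}\sup_{L/\sqrt\nu\le\varepsilon\le\pi/2}\varepsilon^{1/2}\|F\|_\varepsilon,\qquad\|u\|_{\rm lo,1}:=\nu^{3/4}|\alpha|+\|(1+\Lambda)u^\circ\|_{\rm lo}.$$
Bounded functions of $\Delta$ are bounded in both norms.

**Lemma 6.2.** *If $\|u'\|_\varepsilon<\infty$ for all $\varepsilon>0$, then $\|u'\|_{\rm lo}\asymp\|u\|_{\rm lo,1}$ and $\|u^\flat\|_*\le C(s,L)\|u\|_{\rm lo,1}$.*

*Proof.* We have $\partial=i\Theta+B-r/2$. By Lemma 4.1, $B-r/2$ has norm at most $C/\varepsilon$ in $\|\cdot\|_\varepsilon$. Hence $\|\Delta u\|_{2\varepsilon}\lesssim\varepsilon^{-1}\|u'\|_\varepsilon$. Also, $|\alpha|\lesssim\|u'\|$. Using $\varepsilon=\max(L/\sqrt\nu,2^{-j-1})$, we get
$$t_j(u)\lesssim e^{CLs_j}\,2^{j/2}\nu^{-3/4}\min(\|u'\|_{\rm lo},\|u\|_{\rm lo,1}).\tag{6.2}$$
This proves the second claim.

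For the first, fix $\varepsilon\ge L/\sqrt\nu$. Write $u=u_1+u_2$, where $u_1$ consists of the blocks with $2^j\le C_0/\varepsilon$. For a large absolute $C_0$, we have $\|u_2'\|_\varepsilon\asymp\|(1+\Lambda)u_2\|_\varepsilon$. By Lemma 4.2, both $\|u_1'\|_\varepsilon$ and $\|(1+\Lambda)u_1^\circ\|_\varepsilon$ are at most
$$C\sum_{2^j\le C_0/\varepsilon}t_j(u)\log^{3/2}\big(2+1/(2^j\varepsilon)\big).$$
In this sum $Ls_j\le C_0$. So, by (6.2), it is at most $C\varepsilon^{-1/2}\nu^{-3/4}\min(\|u'\|_{\rm lo},\|u\|_{\rm lo,1})$. ∎

Let $a_*:=\sum_m4/a_m\sim2/\nu$ and $IF(\zeta):=\int_0^\zeta F$. Below, $O$ and $o$ refer to $\nu\to\infty$ with $s$ and $L$ fixed, uniformly in $F$ and $v$.

**Lemma 6.3.** *Suppose that $v^\flat=(IF)^\flat$, where $F=F^\flat$ is real and even and $\|F\|_{\rm lo}\le1$. Then*
$$\|V^\flat-a_*F\|_{\rm lo}\le\nu^{-1}\big(C(s)L^{-1}\|F\|_{\rm lo}+o(1)\big).$$

*Proof. Step 1: removing the high frequencies.* For $E\in H$ we have $\|E^\flat\|_{\rm lo}\lesssim\nu^{1/2}e^{\pi\lambda_*/2}\|E\|$. Call $g=g^\sharp$ *negligible* if
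$$\|\Lambda^Ng\|=O(\nu^{N/2-1}e^{-\pi\lambda_*/2})\qquad\text{for }N=0,1,2.$$
For such $g$ we have $(g')^\flat=((B-r/2)g)^\flat$. Therefore
$$\|(g')^\flat\|_{\rm lo}=O(\nu^{-1/2}),\quad\|(\phi g')^\flat\|_{\rm lo}=O(\sup_{\mathbb R}|\phi|),\quad\|(\phi\Delta g)^\flat\|_{\rm lo}=O(\nu^{1/2}\sup_{\mathbb R}|\phi|).\tag{6.3}$$

The functions $\mu_m^\sharp$ are negligible, by the monotonicity of $\lambda^N/W(\lambda)$. So is $(IF)^\sharp$, by Lemma 6.2 used at $\varepsilon=L/\sqrt\nu$. On the real line, the first two derivatives of $\mu_m$ and $\mu_m^\flat$ are $O(\nu^{-1/2})$, by (4.4). So we may replace $\mu_m$ by $\mu_m^\flat$ in (2.2), changing $V^\flat$ by $o(1/\nu)$ in $\|\cdot\|_{\rm lo}$.

Next, Lemma 4.2 gives $\|(r+\Delta\mu_m^\flat)^2\|_{\rm lo}=O(\nu^{5/4}\log\nu)$, and $\sum_ma_m^{-2}\lesssim\nu^{-3}$. Thus
$$V^\flat=\sum_m\frac2{a_m}\Big(K_{\le m}(1+\partial\mu_m^\flat)^2\Big)^\flat+o(1/\nu).\tag{6.4}$$

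*Step 2: the dependence on $F$.* Write $\mu_m^\flat=u_m+v_m$, where
$$u_m:=(\beta_m+P_{<m}f_0)^\flat,\qquad v_m:=P_{<m}(v+\kappa)^\flat.$$
On the $\flat$-part, $P_{<m}$ is bounded by $C(s)$. Also, $\|\kappa^\flat\|_{\rm lo,1}=o(1)$ by Lemma 5.1. So $\|v_m'\|_{\rm lo}\le C(s)\|F\|_{\rm lo}+o(1)$.

By Lemma 4.2, on $\Gamma_\varepsilon$ with $\varepsilon\ge L/\sqrt\nu$,
$$|u_m'|+|v_m'|\lesssim([u_m]+[v_m])/\varepsilon\le C(s)/L.$$
So the terms $v_m'(2u_m'+v_m')$ in (6.4) fall within the claimed error.

For the terms $2v_m'$, note that $\Delta\partial-\partial\Delta=-\operatorname{sech}^2\zeta\;\partial$. Hence
$$K_{\le m}\partial P_{<m}v^\flat=\partial(1-\Delta/a_m)^{-1}v^\flat-\sum_{i\le m}a_i^{-1}K_{\le i}\big(\operatorname{sech}^2\zeta\;\partial\,K_{<i}^{-1}K_{\le m}P_{<m}v^\flat\big).$$
We have $|\operatorname{sech}^2\zeta|\lesssim\nu/L^2$ on the lines in question. So, by Lemma 6.2, the sum has norm at most $C(s)L^{-2}\|F\|_{\rm lo}$. The $\flat$-part of the first term is $F+o(1)$, by (6.3). Thus the terms $2v_m'$ contribute $a_*F$, up to the claimed error.

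*Step 3: the approximate solution.* It remains to show that
$$\nu\sum_m\frac2{a_m}\Big(K_{\le m}\big[(1+u_m')^2-1\big]\Big)^\flat\to0\quad\text{in }\|\cdot\|_{\rm lo}.\tag{6.5}$$
Put $\tau_m:=2\nu\sum_{i<m}1/a_i$. Then $2\nu/a_m=\tau_{m+1}-\tau_m$ and $\tau_\infty\to1$. On the $\flat$-part, $x:=-\Delta/(2\nu)$ stays in a bounded interval. Uniformly there,
$$K_{\le m}=e^{-\tau_mx}+o(1),\qquad u_m=(g_{\tau_m}(x)+o(1))\,r^\flat/(2\nu).$$
Also, $\|r\|_{\rm lo,1}\lesssim\nu$.

Replace $g_\tau(x)$ and $e^{-\tau x}$ by their Taylor polynomials of degree $N$. The upper limit of the resulting error, as $\nu\to\infty$, tends to $0$ as $N\to\infty$. For fixed $N$, we may then replace $r^\flat$ by $r$, by (6.3), because the $\sharp$-part of any fixed polynomial in $x$ applied to $r/\nu$ is negligible.

The expression in (6.5) has now become the $\flat$-part of an even polynomial in $\hat r:=r/(i\sqrt\nu)$, of degree depending only on $N$. We have
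$$\partial\hat r=i\sqrt\nu\,(-\hat r^2-1/\nu),\qquad\partial_p\,p^{-1}=-p^{-2}.$$
So the coefficient of $\hat r^{2j}$ converges, as $\nu\to\infty$, to the coefficient of $p^{-2j}$ in the left side of (3.4), with the same Taylor truncations.

By (3.4), these limits vanish for $j\le N$. For all $j$ they are at most $C^jj!$ in absolute value, uniformly in $N$. Indeed, the Taylor coefficients of $g_\tau$ are at most $C^j/j!$, and bounds of the form $C^jj!$ are preserved by differentiation, by products, and by the majorant $e^X$.

Finally, $\|r^{2j}\|_\varepsilon\le C^j\varepsilon^{1-2j}$. For $\varepsilon<j/\sqrt\nu$ we use $\|E^\flat\|_\varepsilon\le e^{2sj}\|E\|_{j/\sqrt\nu}$. Together these give
$$\|(\hat r^{2j})^\flat\|_{\rm lo}\le C(s)^jj^{-2j}\qquad\text{for }\nu\ge j^2.$$
Since $\sum_{j>N}C(s)^jj!\,j^{-2j}\to0$ as $N\to\infty$, (6.5) follows. ∎

## 7. The exact transform

The constant $\delta$ was fixed in Lemma 5.1. Choose the other constants in the following order.

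1. Choose $s$ so that the bound in Lemma 6.1 is at most $\delta/2$ for large $\nu$.
2. Choose $L$ so that $C(s)/L\le1/2$ in Lemma 6.3.
3. By Lemma 6.2, choose $\delta_1\in(0,1]$ so that $\|F\|_{\rm lo}\le\delta_1$ implies $\|(IF)^\flat\|_*\le\delta/2$.

Let $\mathcal C$ be the set of pairs $(F,v^\sharp)$ of real functions in $H$ such that $F=F^\flat$ is even with $\|F\|_{\rm lo}\le\delta_1$, and $v^\sharp$ is odd, has spectrum in $[\lambda_*,\infty)$, and satisfies $\|v^\sharp\|_*\le\delta/2$. This set is convex, closed and bounded in $H\times H$, hence weakly compact.

A pair in $\mathcal C$ determines $v:=(IF)^\flat+v^\sharp$, and then $\kappa$, $f$, and $V$. By Lemmas 6.1 and 6.3, for all large $\nu$ the map
$$(F,v^\sharp)\mapsto\big(F-V^\flat/a_*,\ v^\sharp-(2GJ)^{-1}V^\sharp\big)$$
takes $\mathcal C$ into itself.

This map is weakly continuous. Indeed, let a sequence in $\mathcal C$ converge weakly. The corresponding functions $w_1$ are bounded in $\|\cdot\|_*$, so they converge locally uniformly in the strip. Then $w_1^2$ converges weakly in $H$. So $\Phi$, $w$, and $\kappa$ converge, both weakly and locally uniformly. By (4.4), the functions $Pf$ converge boundedly and locally uniformly on $\mathbb R$, and hence $V$ converges pointwise. By (2.2) and (4.4), the part of $V$ in $H$ stays bounded, so it converges weakly.

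By the Schauder–Tychonoff theorem, the map has a fixed point. There $V^\flat=V^\sharp=0$, so that $V$ equals the constant (2.4).

It remains to describe $u:=Pf$. Let $\|\cdot\|_{(N)}:=\|(1+\Lambda)^N\cdot\|$. This is a weighted Sobolev norm, and an algebra norm for $N\ge1$. By (4.4), $\|u'\|_{(N)}=O(\nu^{-1/2})$ for each fixed $N$. In these norms, by (2.1),
$$\beta_m'=\operatorname{sech}^2\zeta\sum_{i\ge m}a_i^{-1}+O(\nu^{-2}).$$
Substituting $\mu_m=\beta_m+K_{\ge m}u$ in (2.2), and using that $V$ is constant, we get
$$\Big\|u'+\frac{\operatorname{sech}^2\zeta}{4\nu}\Big\|_{(N)}\le C_N\big(\nu^{-2}+\nu^{-1}\|u'\|_{(N+2)}+\|u'\|_{(N+2)}^2\big).$$
One application gives $\|u'\|_{(N)}=O(1/\nu)$, and a second shows that the left side is $O(\nu^{-2})$. Since $H\subset L^1(d\zeta)$, it follows that $u=-r/(4\nu)+O(\nu^{-2})$ uniformly on $\mathbb R$.

Letting $\psi_n(\tanh\zeta):=\zeta+u(\zeta)$, we have proved the following.

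**Theorem 7.1.** *There is an $n_0$ such that for each $n\ge n_0$ there exists an odd, strictly increasing, twice continuously differentiable function $\psi_n\colon(-1,1)\to\mathbb R$ for which, in the BVN model with sample size $n$,*
$$\operatorname{Var}_\rho\psi_n(R)=\sum_{k=n-2}^\infty\frac1{k^2}\qquad\text{for all }\rho\in(-1,1).$$
*Moreover, uniformly in $t\in(-1,1)$,*
$$\psi_n(t)=\tanh^{-1}t-\frac t{4(n-1)}+O(n^{-2}),\qquad(1-t^2)\psi_n'(t)=1+O(n^{-1}).$$

**Remark 7.2.** The constant in Theorem 7.1 is $1/\nu+3/(2\nu^2)+O(\nu^{-3})$. So the multiple of $\psi_n(R)$ with variance exactly $1/\nu$ equals $z^*+O((1+|R_F|)/\nu^2)$. Only the distribution of $R$ was used. Hence the theorem also covers sample partial correlations, with $n$ reduced by the number of variables eliminated.

**Remark 7.3.** Kendall suggested that stabilizing the variance brings a statistic closer to normality. By the last relation in Theorem 7.1,
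$$\frac{\psi_n(R)-\psi_n(\rho)}{(1-\rho^2)\psi_n'(\rho)}=(R_F-\tanh^{-1}\rho)(1+O(1/n)).$$
So, with the standardization of [11], the leading error of the normal approximation for $\psi_n(R)$ is the same as for $R_F$, and it is nonzero for $\rho\ne0$. Even exact stabilization of the variance does not remove it.

## 8. Conclusion

Theorem 7.1 shows that the stabilization of the variance of Pearson's $R$ in the BVN model, carried out approximately by Fisher and Hotelling, can be made exact for every large enough sample size. The transform is monotone, depends only on $n$, and works for all $\rho\in(-1,1)$ at once.

The proof establishes existence only. It gives neither a closed form for $\psi_n$ nor a numerical value of $n_0$. Whether the transform is unique up to affine maps, and whether one exists for every $n\ge3$, are left open.

## References

[1] Archakov, I. and Hansen, P. R. (2026). Box–Cox transformations of correlation matrices. arXiv:2611.09790.

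[2] Bergh, J. and Löfström, J. (1976). *Interpolation Spaces: An Introduction*. Springer.

[3] Curtiss, J. H. (1943). On transformations used in the analysis of variance. *Ann. Math. Statist.* **14** 107–122.

[4] Faraut, J. (2002). Formule de Gutzmer pour la complexification d'un espace riemannien symétrique. *Rend. Lincei Mat. Appl.* **13** 233–241.

[5] Fisher, R. A. (1921). On the "probable error" of a coefficient of correlation deduced from a small sample. *Metron* **1** 3–32.

[6] Harley, B. I. (1956). Some properties of an angular transformation for the correlation coefficient. *Biometrika* **43** 219–224.

[7] Helgason, S. (1984). *Groups and Geometric Analysis*. Academic Press.

[8] Hotelling, H. (1953). New light on the correlation coefficient and its transforms (with discussion). *J. Roy. Statist. Soc. Ser. B* **15** 193–232.

[9] Olver, F. W. J. et al., eds. (2010). *NIST Handbook of Mathematical Functions*. Cambridge University Press.

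[10] Olkin, I. and Pratt, J. W. (1958). Unbiased estimation of certain correlation coefficients. *Ann. Math. Statist.* **29** 201–211.

[11] Pinelis, I. (2019). An asymptotically optimal transform of Pearson's correlation statistic. arXiv:1907.11579.

[12] Tamano, S. (2026). Exact ratio pivots for polynomial functions of a Gaussian covariance matrix. arXiv:2608.20223.

[13] Vrbik, J. (2022). Fisher transformation via Edgeworth expansion. arXiv:2208.05070.
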